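# Sharp limits on the compromise between function value and gradient norm for conjugate-gradient-type methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted conjugate-gradient-type methods of Oviedo, Andreani and Raydan offer a compromise between function value and gradient norm on strictly convex quadratics. We determine how good such a compromise can be for any Krylov method in exact arithmetic. We measure it by the smallest factor within which one point matches both the least function gap and the least squared gradient norm available at the same iteration. At a given iteration this factor can be as large as $\sqrt\kappa/4$, where $\kappa$ bounds the condition number. We prove that every window of iterations in which the least squared gradient norm drops by a factor $R$ contains an iteration where it is at most $\Lambda(1+\ln\kappa/\ln R)$, with $\Lambda$ given by modified Bessel functions. Tridiagonal examples match this bound as $\kappa\to\infty$, uniformly in $R\ge2$. For fixed $R\ge 2$, the worst case therefore has order $\ln\kappa/\ln\ln\kappa$. For fixed $\kappa$ and $R\to\infty$, it tends to $4/(4-q^2)<4/3$, where $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. We also find the whole long-run trade-off curve and attain it by smoothing the conjugate gradient iterates with one extra vector. Finally, when $R$ is a fixed power of $\kappa$ and $\kappa\to\infty$, no constant weight in the family guarantees a better factor in all windows than the weight that minimizes the gradient norm alone.

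**Keywords** Conjugate gradient methods · Minimal residual methods · Strictly convex quadratics · Lower bounds · Smoothing techniques

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12x^\top Ax-x^\top b, \tag{1}$$

where $A$ is symmetric and positive definite, with extreme eigenvalues $\lambda_1\ge\lambda_n$. Let $x^*=A^{-1}b$, let $\kappa>1$ be an upper bound for $\lambda_1/\lambda_n$, and set $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Two standard measures of accuracy are

$$E(x)=f(x)-f(x^*),\qquad G(x)=\|\nabla f(x)\|_2^2 .$$

A Krylov method selects its $k$-th iterate in $V_k=x_0+\mathcal K_k(A,\nabla f(x_0))$. We write $E_k$ and $G_k$ for the minima of $E$ and $G$ on $V_k$, and $p$ for the first index with $x^*\in V_p$. Arithmetic is exact throughout.

The conjugate gradient (CG) method [9] attains $E_k$. The value $G_k$ is attained by MINRES [15] and by the delayed weighted gradient method (DWGM) [1, 14]. In [13], Oviedo, Andreani and Raydan joined these two cases by a family of methods whose iterates are

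$$x_k^\mu=\arg\min_{x\in V_k}F_\mu(x),\qquad F_\mu=(1-\mu)E+\mu G,\qquad \mu\in[0,1];$$

see [13, Corollary 1 and Remark 4]. They recommend the inner members as a compromise between the two measures, but do not quantify it. To do so, for $k<p$ we define

$$\gamma_k(x)=\frac{G(x)}{G_k},\qquad \eta_k(x)=\frac{E(x)}{E_k},\qquad c_k=\min_{x\in V_k}\max\{\gamma_k(x),\eta_k(x)\}. \tag{2}$$

Methods that are optimal in one prescribed norm are well understood [2, 7], and a related interpolation for least-squares problems appears in [8]. Comparisons of CG with MINRES can be found in [5, 6]. Two more recent results are closest to ours. Chen and Persson [4] proved that the $A^\alpha$-norm error of CG is within a factor $\frac12(\kappa^{\beta/2}+\kappa^{-\beta/2})$ of the optimum, where $\beta=\max\{\alpha,1-\alpha\}$. They also showed that, for the Euclidean norm, this cannot be improved at a prescribed iteration. Chen and Meurant [3] allowed the iteration to be chosen. Applied to CG, their result says that the best residual up to step $k$ is within $\sqrt{k+1}$ of the minimal one. These factors grow with $\kappa$ or with $k$. We are not aware of an earlier bound for (2) that is free of both.

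At a prescribed iteration no such bound exists (Remark 1). As in [3], we therefore consider several iterations. For $R>1$, an *$R$-window* is a set $\{i+1,\dots,l\}$ with $0\le i<l<p$ and $G_l\le G_i/R$. Let $C(\kappa,R)$ be the supremum of $\min_{k\in W}c_k$ over all problems (1) of any dimension with $\lambda_1/\lambda_n\le\kappa$, all starting points, and all $R$-windows $W$. Our main results are

$$C(\kappa,R)=\Big(1-O\Big(\frac{\ln\ln\kappa}{\ln\kappa}\Big)\Big)\,\Lambda\Big(1+\frac{\ln\kappa}{\ln R}\Big)\quad\text{as }\kappa\to\infty,\text{ uniformly in }R\ge2, \tag{3}$$

where $\Lambda$ is computed in Proposition 1, and

$$\lim_{R\to\infty}C(\kappa,R)=\frac4{4-q^2}\quad\text{for every }\kappa>1. \tag{4}$$

The upper bound by $\Lambda$ in (3) holds for all $\kappa,R>1$. For example, $C(\kappa,\sqrt\kappa)\le1+\sqrt3/2$ for all $\kappa$, and no smaller constant has this property.

The value $c_k$ is attained by the family of [13] if $\mu$ may depend on $k$. A constant weight does worse. For $R=\kappa^\nu$ and $\kappa\to\infty$, the best factor that it can guarantee in all windows is $2\nu/(\nu-1)$ if $\nu>1$, and it is infinite if $\nu\le1$. This remains true if the weight is tuned to the problem, and $\mu=1$ already attains this factor.

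Section 2 reduces (2) to a one-dimensional model and introduces a smoothing method. Section 3 proves the upper bounds, and Section 4 constructs the matching examples. Section 5 contains final comments.

## 2 Derivation of a one-dimensional model and a smoothing method

Let $x_j=x_j^0$ denote the CG iterates, and put $g_j=\nabla f(x_j)$, $\rho_j=\|g_j\|_2^2$ and $\Delta_j=E_j-E_{j+1}$. We use the following classical facts [9]. For $j<p$, the vectors $g_j$ are nonzero and mutually orthogonal. The steps $x_{j+1}-x_j$ are mutually $A$-orthogonal, and $\frac12\|x_{j+1}-x_j\|_A^2=\Delta_j>0$. On $V_k$ we have $E(x)=E_k+\frac12\|x-x_k\|_A^2$. We also note that

$$2\lambda_nE(x)\le G(x)\le2\lambda_1E(x),\qquad\text{and hence}\qquad 2\lambda_nE_k\le G_k\le2\lambda_1E_k. \tag{5}$$

**Lemma 1** *Fix $k<p$. Set $w_{-1}=0$ and $w_j=G_k/G_j$ for $0\le j\le k$. Then $1/G_k=\sum_{j=0}^k1/\rho_j$, and $V_k$ consists of the points $x=\sum_{j=0}^k(u_j-u_{j-1})x_j$ with $u_{-1}=0$ and $u_k=1$. For these points,*

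$$\gamma_k(x)=\sum_{j=0}^k\frac{(u_j-u_{j-1})^2}{w_j-w_{j-1}}, \tag{6}$$

$$E(x)=E_k+\sum_{j=0}^{k-1}\Delta_ju_j^2=\sum_{j=0}^kE_j\,(u_j^2-u_{j-1}^2). \tag{7}$$

*Proof* Each $x\in V_k$ can be written uniquely as $x_k-\sum_{j<k}u_j(x_{j+1}-x_j)$, which is the stated form. The $A$-orthogonality of the steps and summation by parts give (7). The orthogonality of the gradients gives $G(x)=\sum_j\rho_j(u_j-u_{j-1})^2$. The increments of $u$ add up to one, so the minimum of this sum is $(\sum_j1/\rho_j)^{-1}$. Applying this formula at every index, we get $w_j-w_{j-1}=G_k/\rho_j$, and (6) follows. □

The formula for $G_k$ is well known; see [3, 5]. We call $u_{-1},\dots,u_k$ the *coordinates* of $x$. The next lemma relates (2) to the family of [13].

**Lemma 2** *For $k<p$, the minimum in (2) is attained at $x_k^\mu$ for some $\mu\in[0,1]$. Moreover,*

$$c_k=\min_{x\in V_k}\ \max_{\mu\in[0,1]}\frac{F_\mu(x)}{F_\mu(x_k^\mu)} .$$

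*Proof* Let $x$ attain $c_k$. If $G(x_k^0)\le G(x)$, take $\mu=0$. Otherwise, by continuity, $G(x_k^\mu)=G(x)$ for some $\mu$. If $\mu=1$, then $x=x_k^1$ by uniqueness. If $\mu<1$, then $F_\mu(x_k^\mu)\le F_\mu(x)$ gives $E(x_k^\mu)\le E(x)$. This proves the first claim.

Since $F_\mu(x_k^\mu)\ge(1-\mu)E_k+\mu G_k$, each quotient in the second claim is at most $\max\{\gamma_k(x),\eta_k(x)\}$. Equality holds at $\mu=0$ or at $\mu=1$. □

**Remark 1** Let $A=\mathrm{diag}(1,\kappa)$ and $g_0=(\kappa^{3/4},1)^\top$. Write the points of $V_1$ as $x_0-\alpha g_0$ with $\alpha=z+(1-z)/\kappa$. Then $G$ is proportional to $z^2+\kappa^{-1/2}(1-z)^2$, and $E$ is proportional to $(1-z)^2+\kappa^{-1/2}z^2$. Both expressions have minimum at most $\kappa^{-1/2}$, and for every $z$ one of them is at least $1/4$. Hence $c_1\ge\sqrt\kappa/4$.

If $E_j$ is proportional to $G_j^\sigma$, then (6) and (7) discretize two integrals. Call $\phi:[0,1]\to[0,1]$ a *profile* if it is nondecreasing and absolutely continuous, with $\phi(0)=0$ and $\phi(1)=1$. For $\sigma\ge1$, define

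$$I(\phi)=\int_0^1\phi'(w)^2\,dw,\qquad J_\sigma(\phi)=1+\sigma\int_0^1\frac{\phi(w)^2}{w^{\sigma+1}}\,dw,\qquad \Lambda(\sigma)=\inf_\phi\max\{I(\phi),J_\sigma(\phi)\}.$$

Below, $K_\nu$ is the modified Bessel function of the second kind, and $a_+=\max\{a,0\}$.

**Proposition 1** *The function $\Lambda$ has the following properties.*

a. *$\Lambda(1)=4/3$, and $\Lambda(\sigma')\le\Lambda(\sigma)\le(\sigma/\sigma')\Lambda(\sigma')$ for $1\le\sigma'\le\sigma$.*

b. *$\Lambda(\sigma)\sim\sigma/\ln\sigma$ as $\sigma\to\infty$.*

c. *Let $\sigma=1+1/\nu$ with $\nu>0$, and let $T(z)=K_{\nu-1}(z)K_{\nu+1}(z)/K_\nu(z)^2-1$. The equation*

$$\frac{zK_{\nu+1}(z)}{2\nu K_\nu(z)}-\frac{z^2}{4\nu}T(z)=1+(\nu+1)T(z) \tag{8}$$

*has a root $z>0$, and at any such root both sides equal $\Lambda(\sigma)$. In particular, $\Lambda(3)=1+\sqrt3/2$.*

*Proof* (*a*) The profile $w^2$ has $I=J_1=4/3$. If $\phi=w^2+h$ is a profile with finite $I$ and $J_1$, the part of $I(\phi)+2J_1(\phi)$ that is linear in $h$ equals $4\int_0^1(wh)'\,dw=0$. Hence $I(\phi)+2J_1(\phi)\ge4$, and $\Lambda(1)=4/3$.

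The weight $\sigma w^{-\sigma-1}$ increases with $\sigma$, so $\Lambda$ is nondecreasing. For $r=\sigma/\sigma'$ and $\tilde\phi(w)=\phi(w^r)$, a change of variables gives $J_\sigma(\tilde\phi)=J_{\sigma'}(\phi)$ and $I(\tilde\phi)\le rI(\phi)$. This proves the last inequality.

(*b*) For $0<a<1$, the profile $\chi_a(w)=(w-a)_+/(1-a)$ satisfies

$$I(\chi_a)=1/(1-a),\qquad J_\sigma(\chi_a)\le a^{-\sigma}. \tag{9}$$

Choosing $a^{-\sigma}=\sigma/\ln\sigma$ gives $\Lambda(\sigma)\le(1+o(1))\sigma/\ln\sigma$.

Conversely, every profile satisfies $J_\sigma(\phi)\ge\phi(a)^2a^{-\sigma}$ and $I(\phi)\ge(1-\phi(a))^2/(1-a)$. Thus $\Lambda(\sigma)^{-1/2}\le a^{\sigma/2}+\sqrt{1-a}$. Choosing $a^{-\sigma}=\sigma$ gives $\Lambda(\sigma)\ge\sigma/(1+\sqrt{\ln\sigma})^2$.

(*c*) For $z>0$, let

$$\phi_z(w)=\frac{\sqrt w\,K_\nu(zw^{-1/(2\nu)})}{K_\nu(z)},\qquad \tau=\frac{z^2}{4\nu^2\sigma}.$$

The modified Bessel equation gives $\phi_z''=\tau\sigma w^{-\sigma-1}\phi_z$. Both $\phi_z$ and $\phi_z'$ vanish at $0$ faster than any power of $w$. Being positive and convex, $\phi_z$ is therefore a profile. For another profile $\phi_z+h$, the part of $I+\tau J_\sigma$ that is linear in $h$ equals $2\int_0^1(\phi_z'h)'\,dw=0$. Hence $\phi_z$ minimizes $I+\tau J_\sigma$.

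We now use the standard identities (see [12, Chapter 10])

$$zK_\nu'(z)=\nu K_\nu(z)-zK_{\nu+1}(z),\qquad \int_z^\infty yK_\nu(y)^2\,dy=\tfrac12z^2K_\nu(z)^2\,T(z).$$

They give $\phi_z'(1)=zK_{\nu+1}(z)/(2\nu K_\nu(z))$ and $\int_0^1\phi_z^2w^{-\sigma-1}dw=\nu T(z)$. So $J_\sigma(\phi_z)$ is the right side of (8). Integration by parts shows that $I(\phi_z)=\phi_z'(1)-\tau\sigma\nu T(z)$, which is the left side.

Comparing $\phi_z$ with the profiles in (9), we see that $I(\phi_z)\to1$ as $z\to0$ and that $J_\sigma(\phi_z)\to1$ as $z\to\infty$. The larger of the two is always at least $4/3$, so their difference changes sign and (8) has a root. At a root, every profile satisfies

$$\max\{I(\phi),J_\sigma(\phi)\}\ge\frac{I(\phi)+\tau J_\sigma(\phi)}{1+\tau}\ge I(\phi_z)=J_\sigma(\phi_z).$$

For $\nu=1/2$ we have $T(z)=1/z$, and (8) reads $1+z/2=1+3/(2z)$. Thus $z=\sqrt3$. □

A general profile combines all the previous CG iterates. For long windows a two-term recurrence suffices. Fix $t\in[0,1)$ and define

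$$\Gamma=\frac1{1-t^2},\qquad \zeta(\xi)=\frac{(\xi-t)_+}{1-t\xi}\quad(0\le\xi\le1).$$

**Algorithm 1** Partially smoothed conjugate gradient method.

> **Require:** $A$, $b$, $x_0\neq x^*$, $t\in[0,1)$, $y_0=x_0$, $G_0=\|g_0\|_2^2$.
>
> **for** $k=1,2,\dots$ **do**
>
> 1. Compute $x_k$ and $g_k$ by one CG step. If $g_k=0$, return $x_k$.
> 2. Set $G_k=(1/G_{k-1}+1/\|g_k\|_2^2)^{-1}$.
> 3. Set $\xi_k=\sqrt{G_k/G_{k-1}}$ and $r_k=\xi_k\,\zeta(\xi_k)$.
> 4. Set $y_k=r_ky_{k-1}+(1-r_k)x_k$.
>
> **end for**

**Remark 2** Algorithm 1 adds one stored vector and one vector update to CG. It needs no additional inner product and no spectral information. Step 4 has the usual form of residual smoothing [17]. For $t=0$ it is minimal residual smoothing, and $y_k=x_k^1$. The new ingredient is the choice of $r_k$ for $t>0$.

## 3 Near-optimality analysis

The model of Section 2 gives an upper bound whenever $E_j/G_j^\sigma$ reaches a running maximum. Selecting such indices is a classical device, as in the rising sun lemma of Riesz [16].

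**Lemma 3** *Let $\sigma\ge1$, $k<p$ and $0\le\bar E<E_k$. Suppose that*

$$(E_j-\bar E)/G_j^\sigma\le(E_k-\bar E)/G_k^\sigma\quad\text{for }0\le j\le k.$$

*Then, for every profile $\phi$, the point $x\in V_k$ with coordinates $u_j=\phi(w_j)$ satisfies $\gamma_k(x)\le I(\phi)$ and $\eta_k(x)\le J_\sigma(\phi)$. In particular, $c_k\le\Lambda(\sigma)$. If $\sigma<2$, then also $\eta_k(x_k^1)\le2/(2-\sigma)$.*

*Proof* The bound on $\gamma_k$ follows from (6) and the Cauchy–Schwarz inequality on each interval $[w_{j-1},w_j]$. By hypothesis, $E_j-\bar E\le(E_k-\bar E)w_j^{-\sigma}$. Since $\phi$ is nondecreasing, (7) gives

$$\frac{E(x)-\bar E}{E_k-\bar E}\le\sum_{j=0}^kw_j^{-\sigma}(u_j^2-u_{j-1}^2)=1+\sum_{j=0}^{k-1}\phi(w_j)^2\,(w_j^{-\sigma}-w_{j+1}^{-\sigma})\le J_\sigma(\phi).$$

As $J_\sigma(\phi)\ge1$ and $\bar E\ge0$, we obtain $E(x)\le J_\sigma(\phi)E_k$. For $\phi(w)=w$ we have $I(\phi)=1$, so $x=x_k^1$, and $J_\sigma(\phi)=2/(2-\sigma)$ when $\sigma<2$. □

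**Theorem 1** *Let $\{i+1,\dots,l\}$ be an $R$-window and $\sigma=1+\ln\kappa/\ln R$. Let $k$ be the largest index in $\{0,\dots,l\}$ that maximizes*

$$h_j=\frac{f(x_j)-f(x_{l+1})}{G_j^\sigma}.$$

*Then $k$ belongs to the window and $c_k\le\Lambda(\sigma)$. If $R>\kappa$, then also $\eta_k(x_k^1)\le2/(2-\sigma)$.*

*Proof* The point $x_l-g_l/\lambda_1$ lies in $V_{l+1}$, so $f(x_l)-f(x_{l+1})\ge\rho_l/(2\lambda_1)\ge G_l/(2\lambda_1)$. Using $R^{\sigma-1}=\kappa$ and (5), we find for every $j\le i$ that

$$h_l\ge\frac{G_l^{1-\sigma}}{2\lambda_1}\ge\frac{\kappa\,G_i^{1-\sigma}}{2\lambda_1}\ge\frac{G_j^{1-\sigma}}{2\lambda_n}\ge\frac{E_j}{G_j^\sigma}\ge h_j .$$

Hence $k>i$. Now apply Lemma 3 with $\bar E=E_{l+1}$. □

The index $k$ can be computed from the scalars produced by $l+1$ CG steps. The next result does not involve $\kappa$. It limits the progress that can take place at iterations with a poor compromise.

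**Theorem 2** *For every problem (1), every $l<p$ and every $\sigma\ge1$,*

$$\sum_{1\le k\le l,\ \ c_k>\Lambda(\sigma)}\ln\frac{G_{k-1}}{G_k}\ \le\ \frac1\sigma\ln\frac{E_0}{E_l}. \tag{10}$$

*Proof* Let $M_k=\max_{j\le k}\ln(E_j/G_j^\sigma)$. Since $E_k\le E_{k-1}$, we always have $M_k-M_{k-1}\le\sigma\ln(G_{k-1}/G_k)$. If $c_k>\Lambda(\sigma)$, then $M_k=M_{k-1}$ by Lemma 3 with $\bar E=0$. Writing $S$ for the left side of (10), we obtain

$$\sigma\ln\frac{G_0}{G_l}-\ln\frac{E_0}{E_l}\le M_l-M_0\le\sigma\Big(\ln\frac{G_0}{G_l}-S\Big),$$

which is (10). □

We now turn to Algorithm 1. Part (*c*) below gives the long-run trade-off for a fixed condition number.

**Theorem 3** *The iterates of Algorithm 1 have the following properties.*

a. *$\gamma_k(y_k)\le\Gamma$ for every $k<p$.*

b. *Let $\tilde\sigma=1+\ln(\Gamma\kappa)/\ln R$. If $(1-t)\tilde\sigma<2$, then every $R$-window contains an index $k$ with $\eta_k(y_k)\le2/(2-(1-t)\tilde\sigma)$.*

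c. *For all $i\ge 0$ and $N\ge1$ with $i+N<p$,*

$$\min_{i<k\le i+N}\eta_k(y_k)\le1+\frac{(q-t)_+^2}{1-t^2}+O(1/N), \tag{11}$$

*where the implied constant depends only on $\kappa$ and $t$.*

*Proof* (*a*) We argue by induction, starting from $\gamma_0(y_0)=1$. Write $\xi=\xi_k$ and $\zeta=\zeta(\xi_k)$. The gradient at $y_{k-1}$ is a combination of $g_0,\dots,g_{k-1}$, so it is orthogonal to $g_k$. Also $\rho_k=G_k/(1-\xi^2)$. Hence

$$\gamma_k(y_k)\le\zeta^2\Gamma+\frac{(1-\xi\zeta)^2}{1-\xi^2}.$$

If $\xi\le t$, the right side is $1/(1-\xi^2)\le\Gamma$. If $\xi>t$, it equals $\Gamma$, because

$$1-\xi\zeta=\frac{1-\xi^2}{1-t\xi},\qquad 1-\zeta^2=\frac{(1-\xi^2)(1-t^2)}{(1-t\xi)^2}. \tag{12}$$

We next prove an inequality that gives both (*b*) and (*c*). Let $l=i+N<p$ and $\eta=\min_{i<k\le l}\eta_k(y_k)$. We may assume that $\eta>1$. Since $y_k-x_k=r_k(y_{k-1}-x_k)$ and $y_{k-1}\in V_k$,

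$$E(y_k)-E_k=r_k^2\,\big(E(y_{k-1})-E_k\big). \tag{13}$$

Thus $0<r_k<1$ and $\xi_k>t$ for $i<k\le l$. Put $H_k=E(y_k)/G_k$ and $a_k=-\ln\xi_k$. By (13),

$$\frac{H_{k-1}}{H_k}=\xi_k^2\left(\frac1{\eta_k(y_k)}+\frac{1-1/\eta_k(y_k)}{r_k^2}\right)\ge e^{\psi(a_k)},\qquad \psi(a):=\ln\left(\frac{e^{-2a}}\eta+\frac{1-1/\eta}{\zeta(e^{-a})^2}\right).$$

On the interval $\{a\ge0:te^a<1\}$, the function

$$-\ln\zeta(e^{-a})=a+2\sum_{j\ge1}\frac{t^j}{j}\sinh(ja)$$

is convex. A sum of log-convex functions is log-convex, so $\psi$ is convex there. Moreover, $\psi(0)=0$. By (5) and (*a*), we have $1/(2\lambda_1)\le H_k\le\Gamma/(2\lambda_n)$. Jensen's inequality now gives

$$N\psi(\bar a)\le\ln\frac{H_i}{H_l}\le\ln(\Gamma\kappa),\qquad\text{where}\quad\bar a=\frac1{2N}\ln\frac{G_i}{G_l}. \tag{14}$$

(*b*) We have $\psi(\bar a)\ge\psi'(0)\bar a$ and $2N\bar a\ge\ln R$. Since $\psi'(0)=4(1-1/\eta)/(1-t)-2$, inequality (14) yields $1-1/\eta\le(1-t)\tilde\sigma/2$, as claimed.

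(*c*) Apply the shifted Chebyshev polynomial of degree $N$, normalized to be $1$ at the origin, to the error of $x_i^1$. This gives a point of $V_l$ and the classical bound $G_l\le4q^{2N}G_i$. Thus $e^{-\bar a}\le q_N:=2^{1/N}q$.

Let $\zeta_N=\zeta(q_N)$. Once $N$ exceeds a threshold that depends only on $\kappa$ and $t$, we have $q_N<1$ and $(\Gamma\kappa)^{1/N}\zeta_N^2<1$. Then $0\le\ln(1/q_N)\le\bar a$, so convexity and (14) give $\psi(\ln(1/q_N))\le N^{-1}\ln(\Gamma\kappa)$. Solving for $\eta$, we obtain

$$\eta\le\frac{1-q_N^2\zeta_N^2}{1-(\Gamma\kappa)^{1/N}\zeta_N^2}=\frac{1-q^2\zeta(q)^2}{1-\zeta(q)^2}+O(1/N).$$

The last fraction equals $1$ if $q\le t$. By (12), it equals $1+(q-t)^2/(1-t^2)$ if $q>t$. Smaller values of $N$ are covered by the bound $\eta\le\Gamma\kappa$, which follows from (5) and (*a*). □

For example, take $t=1/2$. Algorithm 1 then keeps $G(y_k)\le\frac43G_k$ at every iteration. It also achieves $E(y_k)\le\frac43E_k$ at least once in any $N$ consecutive iterations, where $N$ depends only on $\kappa$.

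## 4 Lower bounds and optimality properties

Our examples prescribe the behavior of CG. That this can be done is known [9, 10]. We give the construction because we need to control its condition number. Matrix and vector indices start at $0$.

**Lemma 4** *The following statements hold.*

a. *Given positive numbers $\rho_j,\Delta_j$ for $0\le j<n$, let $L$ be unit lower bidiagonal with $L_{j+1,j}=-\sqrt{\rho_{j+1}/\rho_j}$, and let $D=\mathrm{diag}(\rho_j/(2\Delta_j))$. For $A=LDL^\top$, $b=\sqrt{\rho_0}\,e_0$ and $x_0=0$, we have $p=n$, $\|g_k\|_2^2=\rho_k$ and $E_k=\sum_{j\ge k}\Delta_j$.*

b. *Let $0<\delta<1$, $\omega=1-\delta$ and $\theta_0\ge\dots\ge\theta_{n-1}>0$. There is a problem with $p=n$ such that*

$$G_j=\omega^j,\qquad E_j=\theta_j\omega^j\quad(0\le j<n),\qquad \lambda_1/\lambda_n\le16\,\delta^{-6}\,\theta_0/\theta_{n-1}.$$

*Proof* (*a*) The matrix $A$ is tridiagonal with nonzero off-diagonal entries, so $V_k=\mathrm{span}\{e_0,\dots,e_{k-1}\}$. The map $x\mapsto y=L^\top x$ takes $V_k$ onto itself. The vector $v=(\sqrt{\rho_j})_j$ satisfies $Lv=b$. Hence

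$$\nabla f(x)=L(Dy-v),\qquad E(x)=\sum_j\frac{(D_{jj}y_j-v_j)^2}{2D_{jj}}.$$

The minimizer on $V_k$ cancels exactly the terms with $j<k$. This gives the stated value of $E_k$, and $g_k=-v_ke_k$.

(*b*) Apply (*a*) with $\rho_0=1$, with $\rho_j=\omega^j/\delta$ for $j\ge1$, and with $\Delta_j=\theta_j\omega^j-\theta_{j+1}\omega^{j+1}$, where $\theta_n=0$. Lemma 1 gives $G_j=\omega^j$.

Since $\delta E_j\le\Delta_j\le E_j$, we have $1\le2\theta_jD_{jj}\le\delta^{-2}$. Also $L=SL_0S^{-1}$, where $S=\mathrm{diag}(\sqrt\delta,1,\dots,1)$ and $L_0$ is unit lower bidiagonal with subdiagonal $-\sqrt\omega$. Therefore

$$\mathrm{cond}(L)\le\frac1\delta\cdot\frac{1+\sqrt\omega}{1-\sqrt\omega}\le\frac4{\delta^2}.$$

The claim follows from $\mathrm{cond}(A)\le\mathrm{cond}(L)^2\,\mathrm{cond}(D)$. □

### 4.1 Windows with a prescribed reduction

The next lemma is a converse of Lemma 3. It turns a good point of $V_k$ into a good profile.

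**Lemma 5** *Let $\sigma\ge1$, $\omega=1-\delta\in(0,1)$ and $1\le k<p$. If $G_j=\omega^j$ and $E_j=\omega^{\sigma j}$ for $0\le j\le k$, then*

$$c_k^{-1/2}\le\Lambda(\sigma)^{-1/2}+\delta^{1/2}+\omega^{\sigma k/2}.$$

*Proof* Let $x$ attain $c_k$, and replace its coordinates $u_j$ by $\min_{j\le r\le k}|u_r|$. This increases none of the numbers $|u_j|$ or $|u_j-u_{j-1}|$. By Lemma 1, we may therefore assume that $0\le u_0\le\dots\le u_k=1$.

Here $w_j=\omega^{k-j}$ for $j\ge0$. The last term in (6) gives $(1-u_{k-1})^2\le c_k\delta$. The first term of the last sum in (7) gives $u_0^2\le c_k\omega^{\sigma k}$. Hence $d=u_{k-1}-u_0\in[0,1]$ satisfies

$$1-d\le\sqrt{c_k}\,\big(\delta^{1/2}+\omega^{\sigma k/2}\big).$$

It remains to show that $d\le\sqrt{c_k/\Lambda(\sigma)}$, and we may assume that $d>0$. Let $\phi$ be the piecewise linear profile that vanishes on $[0,w_1]$ and has $\phi(w_{j+1})=(u_j-u_0)/d$ for $0\le j<k$. Since $w_{j+1}-w_j\ge w_j-w_{j-1}$ for $j\ge1$, formula (6) gives

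$$I(\phi)=\frac1{d^2}\sum_{j=1}^{k-1}\frac{(u_j-u_{j-1})^2}{w_{j+1}-w_j}\le\frac{c_k}{d^2}.$$

On $[w_j,w_{j+1}]$ we have $\phi\le u_j/d$, and $w_j^{-\sigma}-w_{j+1}^{-\sigma}=\Delta_j/E_k$. So (7) gives

$$J_\sigma(\phi)\le1+\frac{\eta_k(x)-1}{d^2}\le\frac{c_k}{d^2}.$$

Thus $\Lambda(\sigma)\le c_k/d^2$. □

**Theorem 4** *Relation (3) holds. In particular, as $\kappa\to\infty$,*

$$C(\kappa,\kappa^\nu)\to\Lambda(1+1/\nu)\quad\text{for fixed }\nu>0,\qquad C(\kappa,R)\sim\frac{\ln\kappa}{\ln R\,\ln\ln\kappa}\quad\text{for fixed }R\ge2.$$

*Moreover, for each $\sigma>1$, Theorem 2 becomes false if $\Lambda(\sigma)$ is replaced by a smaller constant.*

*Proof* Theorem 1 gives the upper bound in (3). For the lower bound, let $R\ge2$ and let $\kappa$ exceed a sufficiently large absolute constant. Put

$$\sigma=1+\frac{\ln\kappa}{\ln R},\qquad\delta=(\ln\kappa)^{-3},\qquad\omega=1-\delta,\qquad\sigma'=1+\frac{\ln(\kappa\delta^8)}{\ln R}.$$

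Then $1\le\sigma'\le\sigma$ and $\sigma'/\sigma\ge1-24\ln\ln\kappa/\ln\kappa$. Also $\Lambda(\sigma')\le\frac43\sigma\le2\ln\kappa$ by Proposition 1(*a*).

Let $i$ and $m$ be the least integers with $\omega^{\sigma'i}\le\delta$ and $\omega^m\le1/R$. Use Lemma 4(*b*) with $n=i+m+1$ and $\theta_j=\omega^{(\sigma'-1)j}$. We have

$$\theta_0/\theta_{n-1}\le\delta^{-1}\omega^{-\sigma'}(R/\omega)^{\sigma'-1}\le\omega^{-2\sigma}\delta^7\kappa .$$

Since $\delta\sigma\to0$ uniformly in $R\ge2$, the condition number is at most $16\,\delta\,\omega^{-2\sigma}\kappa\le\kappa$.

The set $\{i+1,\dots,i+m\}$ is an $R$-window. For every $k$ in it, Lemma 5 and Proposition 1(*a*) give

$$c_k\ge\frac{\Lambda(\sigma')}{\big(1+2\sqrt{\delta\Lambda(\sigma')}\big)^2}\ge\frac{\sigma'}{\sigma}\cdot\frac{\Lambda(\sigma)}{(1+3/\ln\kappa)^2}.$$

This proves (3). The two special cases follow from (3) and Proposition 1(*b*).

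For the last claim, fix $\sigma>1$ and $c<\Lambda(\sigma)$. By Proposition 1(*a*), some $\sigma'\in[1,\sigma)$ has $\Lambda(\sigma')>c$. Use Lemma 4(*b*) with $\theta_j=\omega^{(\sigma'-1)j}$, a small fixed $\delta$, and $n=l+1$. By Lemma 5, $c_k>c$ for all $k>k_0$, where $k_0$ does not depend on $l$. With the threshold $c$, inequality (10) would give $l-k_0\le l\sigma'/\sigma$. This fails for large $l$. □

### 4.2 Long windows with a fixed condition number

The next example is of the tridiagonal type used in classical complexity bounds [11, Section 2.1].

**Theorem 5** *Let $L\in\mathbb R^{n\times n}$ be unit lower bidiagonal with subdiagonal $-q$. Take $A=LL^\top$, $b=e_0$ and $x_0=0$. Then $\lambda_1/\lambda_n\le\kappa$, and every $x\in V_k$ with $k<n$ satisfies*

$$\sqrt{\hat\gamma-1}+\sqrt{\eta_k(x)-1}\ \ge\ q\sqrt{\hat\gamma},\qquad\text{where}\quad\hat\gamma=\frac{\gamma_k(x)}{1-q^{2k+2}}. \tag{15}$$

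*Proof* We have $\mathrm{cond}(L)\le(1+q)/(1-q)=\sqrt\kappa$. The problem is that of Lemma 4(*a*) with $\rho_j=2\Delta_j=q^{2j}$. Therefore

$$G_k=\frac{(1-q^2)q^{2k}}{1-q^{2k+2}},\qquad E_k\le\frac{q^{2k}}{2(1-q^2)}.$$

Put $v_j=q^{j-k}u_j$, so that $v_{-1}=0$ and $v_k=1$. Define

$$P=\sum_{j=0}^k(v_j-qv_{j-1})^2,\qquad P'=\sum_{j=0}^k(qv_j-v_{j-1})^2,\qquad S=\sum_{j=0}^kv_{j-1}^2 .$$

Lemma 1 gives $P=(1-q^2)\hat\gamma$ and $\eta_k(x)-1\ge(1-q^2)S$. The difference $P-P'$ telescopes to $1-q^2$, so $P'=(1-q^2)(\hat\gamma-1)$. Finally,

$$q(v_j-qv_{j-1})=(qv_j-v_{j-1})+(1-q^2)v_{j-1}.$$

The triangle inequality yields $q\sqrt P\le\sqrt{P'}+(1-q^2)\sqrt S$. Dividing by $\sqrt{1-q^2}$ gives (15). □

**Corollary 1** *Fix $\kappa>1$.*

a. *Let $t\in[0,1)$. No Krylov method that keeps $\gamma_k\le1/(1-t^2)$ at all iterations can satisfy (11) on all problems with a constant smaller than $1+(q-t)_+^2/(1-t^2)$.*

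b. *Relation (4) holds.*

*Proof* The function $\Phi(\gamma)=q\sqrt\gamma-\sqrt{\gamma-1}$ is continuous and decreasing on $[1,\infty)$, and (15) says that $\sqrt{\eta_k(x)-1}\ge\Phi(\hat\gamma)$. Since $n$ is arbitrary in Theorem 5, we may use windows that are arbitrarily long and start arbitrarily late.

(*a*) If $\gamma_k(x)\le\Gamma$, then $\sqrt{\eta_k(x)-1}\ge\Phi\big(\Gamma/(1-q^{2k+2})\big)$. As $k\to\infty$, this bound tends to $\Phi(\Gamma)=(q-t)/\sqrt{1-t^2}$.

(*b*) For $\hat c=c_k/(1-q^{2k+2})$ we obtain $\sqrt{\hat c-1}\ge\Phi(\hat c)$, that is, $\hat c\ge4/(4-q^2)$. Hence $C(\kappa,R)\ge4/(4-q^2)$ for every $R$.

For the reverse inequality, run Algorithm 1 with $t=q/2$. Both $\Gamma$ and the constant in (11) then equal $4/(4-q^2)$. If some index in an $R$-window has $\xi_k\le t$, then $y_k=x_k$ and $c_k\le\Gamma$. Otherwise the window has at least $\ln R/(2\ln(1/t))$ elements, and (11) applies. Thus $C(\kappa,R)\le4/(4-q^2)+O(1/\ln R)$. □

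In the sense of Theorem 3 and Corollary 1(*a*), the optimal long-run pairs $(\gamma,\eta)$ form the curve

$$\sqrt{\gamma-1}+\sqrt{\eta-1}=q\sqrt\gamma,\qquad 1\le\gamma\le\frac1{1-q^2}.$$

Its endpoint $(1,\,1+q^2)$ belongs to DWGM and MINRES.

**Remark 3** The map $x\mapsto\tilde x=x^*+A^{-1/2}(x-x^*)$ takes $V_k$ onto the corresponding affine space for the starting point $\tilde x_0$. It satisfies $2E(\tilde x)=\|x-x^*\|_2^2$ and $G(\tilde x)=2E(x)$, so it takes CG iterates to DWGM iterates. By the case $t=0$, any $N$ consecutive CG iterates include one with

$$\|x_k-x^*\|_2^2\le\big(1+q^2+O(1/N)\big)\min_{x\in V_k}\|x-x^*\|_2^2,$$

where the implied constant depends only on $\kappa$. The constant $1+q^2<2$ is optimal. At a prescribed iteration, the sharp constant is instead $(\kappa+1)^2/(4\kappa)$ [4, Remark 3].

### 4.3 Methods with a constant weight

By Lemma 2 and Theorem 1, each window admits a weight $\mu$ that achieves the factor $\Lambda(\sigma)$. We now show that two windows of the same problem can require incompatible weights.

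**Theorem 6** *Fix $\nu>0$ and let $R=\kappa^\nu$. Put $B=2\nu/(\nu-1)$ if $\nu>1$, and $B=\infty$ otherwise.*

a. *Every $R$-window contains an index $k$ with $\max\{\gamma_k(x_k^1),\eta_k(x_k^1)\}\le B$.*

b. *Let $c<B$. For every sufficiently large $\kappa$, there is a problem with $\lambda_1/\lambda_n\le\kappa$ and two $R$-windows with the following property. For each $\mu\in[0,1]$, the inequality $\max\{\gamma_k(x_k^\mu),\eta_k(x_k^\mu)\}>c$ holds at every index of one of the two windows.*

*Proof* Part (*a*) follows from Theorem 1, because $2/(2-\sigma)=B$ for $\sigma=1+1/\nu<2$.

For (*b*), choose $1<\sigma'<\min\{1+1/\nu,2\}$ such that $B'=2/(2-\sigma')>c$. Then choose $\delta=1-\omega$ so small that

$$\frac1{4\delta}>c\qquad\text{and}\qquad\frac{1-\omega^2}{1-\omega^{2-\sigma'}}>c .$$

Define $\epsilon_N>0$ and $Z_N$ by

$$\epsilon_N^2=4B'\delta^{-2}\omega^{(\sigma'-1)N},\qquad Z_N=1+(1-\omega^{\sigma'})\sum_{r=1}^N\omega^{-\sigma'r}(\omega^r-\epsilon_N)_+^2 .$$

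By monotone convergence, $Z_N\to(1-\omega^2)/(1-\omega^{2-\sigma'})$. Fix $N$ with $Z_N>c$. None of these choices depends on $\kappa$.

Let $m$ be the least integer with $\omega^m\le1/R$. Use Lemma 4(*b*) with $n=2m+N+1$ and $\theta_j=\omega^{(\sigma'-1)(j-m)_+}$. The condition number is $O(R^{\sigma'-1})=o(\kappa)$, and

$$W_1=\{1,\dots,m\},\qquad W_2=\{m+N+1,\dots,2m+N\}$$

are $R$-windows. Put $s=(1-\mu)/\mu\in[0,\infty]$, and let $u_j$ be the coordinates of $x=x_k^\mu$.

Suppose first that $s\ge4/\delta^2$, and let $k\in W_1$. Then $\rho_k=E_k/\delta$. From (7) and $F_\mu(x)\le F_\mu(x_k)$ we obtain

$$\delta E_k\,u_{k-1}^2\le\Delta_{k-1}u_{k-1}^2\le E(x)-E_k\le\rho_k/s\le\delta E_k/4 .$$

Hence $u_{k-1}\le1/2$, and the last term in (6) gives $\gamma_k(x)\ge1/(4\delta)>c$.

Suppose now that $s<4/\delta^2$, and let $k\in W_2$. The sequence $E_j/G_j^{\sigma'}$ is nondecreasing, so $E(x_k^1)\le B'E_k$ by Lemma 3. From $F_\mu(x)\le F_\mu(x_k^1)$ we get $\gamma_k(x)-1\le sB'\theta_k\le\epsilon_N^2$. With $v_j=u_j-w_j$, we have $v_{-1}=v_k=0$, and (6) becomes

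$$\gamma_k(x)-1=\sum_{j=0}^k\frac{(v_j-v_{j-1})^2}{w_j-w_{j-1}}.$$

By the Cauchy–Schwarz inequality, $|v_j|\le\epsilon_N$ for all $j$. For $1\le r\le N$ we therefore have $u_{k-r}\ge\omega^r-\epsilon_N$. For these $r$ we also have $\Delta_{k-r}/E_k=(1-\omega^{\sigma'})\omega^{-\sigma'r}$. Now (7) gives $\eta_k(x)\ge Z_N>c$. □

## 5 Concluding remarks and perspectives

Although the function value and the gradient norm can be in conflict by a factor of order $\sqrt\kappa$ at one iteration, this conflict cannot persist. In any window where the least gradient norm is halved, the factor falls to order at most $\ln\kappa/\ln\ln\kappa$. In any window where that norm is divided by $\kappa^{1/4}$, it falls to at most $1+\sqrt3/2$. Over arbitrarily long windows, the worst case tends to $4/(4-q^2)$. No Krylov method improves the first two bounds as $\kappa\to\infty$, or the third for any $\kappa$.

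The family of [13] contains an optimal compromise at every iteration, but the weight has to change along the way. For instance, no constant weight guarantees a bounded factor in all windows with $R=\kappa$. In the same windows, Algorithm 1 with $t=1/2$ reaches $\gamma_k\le4/3$ and $\eta_k\le2+o(1)$ at a common index as $\kappa\to\infty$, by Theorem 3(*b*).

Our lower bounds allow the dimension to grow, and we have not studied rounding errors. Two further questions remain open here: the exact value of $C(\kappa,R)$ for finite $\kappa$ and $R$, and the optimal constants when the distance to the solution is added as a third measure.
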